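\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{objective}{Objective}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Ev}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Sk}{\mathfrak S}
\newcommand{\av}{\mathbf a}
\newcommand{\gv}{\mathbf g}
\newcommand{\sv}{\mathbf s}
\newcommand{\xv}{\mathbf x}
\newcommand{\zv}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\op}{2\to2}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\tr}{tr}
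\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Compressive Recovery of Sparse Precision Matrices\\ from Fast Sketches of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a $d\times d$ covariance matrix, whose inverse is supported on a graph with at most $k$ edges, from $m$ rank-one projections of the data. Vayer, Lasalle, Gribonval and Gon\c calves proved a restricted isometry property for $m\ge C(d+2k)\log d$, with $C$ depending on a bound on the condition number. Their projection vectors are dense and independent, and take more memory than the covariance matrix. We prove the same property, with distortion $\delta$ and failure probability $\rho$, for $m\ge C\delta^{-2}(d+k\log(ed^2/k)+\log(1/\rho))$. Here $C$ is absolute and nothing is assumed about the spectrum. No linear sketch has a better dependence on $(d,k)$. We also reach this sketch size with a structured rank-one operator that is stored, and applied to a sample, at cost $m\,(\delta^{-1}\log(d/\rho))^{O(1)}$. The main new tool is a large deviation bound for quadratic forms in a product of Hadamard transforms and signed permutations, valid for matrices of any rank.
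\end{abstract}

\section{Introduction}

Let $\xv_1,\dots,\xv_n\in\R^d$ be samples of a centered distribution with covariance $\Sigma\succ0$. For Gaussian data, the nonzero entries of the precision matrix $\Theta=\Sigma^{-1}$ form the graph of conditional dependencies between the variables. Estimators of a sparse $\Theta$, such as the graphical lasso \cite{FHT}, start from $\widehat\Sigma=\frac1n\sum_i\xv_i\xv_i^\top$. They thus keep about $d^2$ numbers in order to learn an object that has only $d+k$ parameters when the graph has $k$ edges.

\subsection{Compressive learning of precision matrices}

Vayer, Lasalle, Gribonval and Gon\c calves \cite{VLGG} proposed to keep only the \emph{sketch}
\begin{equation}\label{eq:sketch}
\sv=\frac1n\sum_{i=1}^n\Phi(\xv_i)\in\R^m,\qquad \Phi(\xv)=\frac1m\big((\av_j^\top\xv)^2\big)_{j\le m}.
\end{equation}
Their main theorem concerns independent Gaussian or spherical vectors $\av_j$, and precision matrices with spectrum in a fixed interval $[a,b]$. It gives a restricted isometry property (RIP), and hence stable recovery, once $m\ge C(\delta,\rho,b/a)(d+2k)\log d$. They also treat a bounded condition number.

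That theorem has no matching lower bound, and its constant diverges with $b/a$. Moreover, as its authors point out \cite[Section~2.4]{VLGG}, it saves no memory, since the vectors $\av_j$ occupy $md>d^2$ numbers. Their experiments use structured vectors instead, for which they leave the guarantees open. This leads to the following question.

\begin{objective}
What is the smallest sketch size that gives the RIP on all covariance matrices with a sparse inverse? Can it be reached by a map $\Phi$ whose storage and evaluation cost are nearly linear in $m$?
\end{objective}

\subsection{Contributions}
\begin{enumerate}
\item For the operators of \cite{VLGG}, we prove the RIP with $m$ of order $d+k\log(ed^2/k)$, without any condition on the spectrum or on the condition number.
\item We construct a structured rank-one operator with the same RIP, for the same norms and the same order of $m$. For fixed $\delta$ and $\rho$, its storage and its cost per sample are $m\operatorname{polylog}d$.
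\item We show that this order of $m$ is necessary for every linear sketch, every $k$ and every spectral interval $[a,b]$ with $a<b$.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:guarantees} states the main result, Theorem~\ref{thm:main}, and the lower bound. Section~\ref{sec:fast} defines the structured operator. Section~\ref{sec:ingredients} presents the covering and concentration estimates and deduces Theorem~\ref{thm:main} from them. All remaining proofs are in Appendix~\ref{app}.

\subsection{Notations and definitions}
Throughout, $d\ge2$, $0\le k\le\binom d2$, and
\[
h=d+k\log(ed^2/k)\qquad(h=d\text{ if }k=0).
\]
We write $[N]=\{1,\dots,N\}$, and $P_J$ for the projection on the coordinates in $J$. The space $S_d$ of real symmetric matrices carries the trace inner product $\langle\cdot,\cdot\rangle$, the Frobenius norm $\|\cdot\|_\Fro$, the spectral norm $\|\cdot\|_{\op}$, and the Euclidean norm
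\[
\|M\|_\circ=\big(\|M\|_\Fro^2+(\tr M)^2\big)^{1/2}.
\]
The number of nonzero entries is $\|\cdot\|_0$. The covering number $\mathcal N(\T,\eps)$ is the least number of closed $\|\cdot\|_\circ$-balls of radius $\eps$, centered in $\T$, that cover $\T$. For two laws on $\R$, $\dBL(\mu,\mu')$ is the supremum of $|\int\phi\,d\mu-\int\phi\,d\mu'|$ over $1$-Lipschitz functions with $|\phi|\le1$. The letter $\gv$ denotes a standard Gaussian vector. The letters $C,c$ denote positive absolute constants that may change between lines.

\section{Recovery guarantees}\label{sec:guarantees}

The sketch \eqref{eq:sketch} equals $\A(\widehat\Sigma)$, where
\[
\A(M)=\frac1m\big(\av_j^\top M\av_j\big)_{j\le m}.
\]
The two laws used in \cite{VLGG} are $\Lambda_{\rm G}$, the centered Gaussian law with covariance $I_d/d$, and $\Lambda_{\rm U}$, the uniform law on the unit sphere. Errors are measured in the norm $\|M\|_\Lambda=\E_{\av\sim\Lambda}|\av^\top M\av|$. The following facts are standard, and appear with other constants in \cite{VLGG}.

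\begin{lemma}\label{lem:norm}
Let $\av\sim\Lambda\in\{\Lambda_{\rm G},\Lambda_{\rm U}\}$ and $\zv=\sqrt d\,\av$. The two laws define the same norm, and if $\|M\|_\circ=1$ then
\[
c\le d\|M\|_\Lambda\le\sqrt2,\qquad \E\exp(|\zv^\top M\zv|/8)\le2 .
\]
\end{lemma}

Our model set is
\[
\Sk_k=\{\Sigma\succ0:\ \|\Sigma^{-1}\|_0\le d+2k\}.
\]
It contains each of the sets $\Sk_{k,a,b}=\{\Sigma\in\Sk_k:\operatorname{spec}(\Sigma^{-1})\subseteq[a,b]\}$ of \cite{VLGG}.

\begin{definition}[RIP]
The operator $\A$ satisfies $\RIP_\delta$ on $\Sk\subseteq S_d$ if, for all $\Sigma_1,\Sigma_2\in\Sk$,
\begin{equation}\label{eq:rip}
(1-\delta)\|\Sigma_1-\Sigma_2\|_\Lambda\le\|\A(\Sigma_1-\Sigma_2)\|_1\le(1+\delta)\|\Sigma_1-\Sigma_2\|_\Lambda .
\end{equation}
\end{definition}

By homogeneity, this is a statement about the normalized secant set
\[
S[\Sk]=\big\{(\Sigma_1-\Sigma_2)/\|\Sigma_1-\Sigma_2\|_\circ:\ \Sigma_1,\Sigma_2\in\Sk,\ \Sigma_1\ne\Sigma_2\big\}.
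\]

\subsection{A recipe for dependent projections}

We begin with a criterion that applies to both independent and structured vectors. Put $\zv_j=\sqrt d\,\av_j$. Fix $\eps\in(0,1/4]$ and $K,R\ge1$, and set
\[
t_0=\eps^2m,\qquad t_1=m\log_2(4R).
\]
Suppose that the $\zv_j$ are i.i.d.\ conditionally on a $\sigma$-field $\F$. Let $\zv$ be one of the two vectors of Lemma~\ref{lem:norm}, and let $\Ev$ be an event. We make three assumptions.

\medskip\noindent\textbf{A-1 (Bounded energy).} On $\Ev$ we have $\frac1m\sum_j\|\zv_j\|_2^2\le R$.

\medskip\noindent\textbf{A-2 (Large deviations).} For all $M\in S_d$, $t\in[t_0,t_1]$ and $\sigma\in\{-1,0,1\}^m$ with $\|\sigma\|_0\le t$,
\[
\Pb\Big(\Ev\cap\Big\{\sum_j\sigma_j\zv_j^\top M\zv_j>Kt\|M\|_\circ\Big\}\Big)\le e^{-t}.
\]

\noindent\textbf{A-3 (Marginal law).} For all $M\in S_d$ with $\|M\|_\circ\le1$,
\[
\Pb\Big(\Ev\cap\big\{\dBL\big(\operatorname{law}(\zv_1^\top M\zv_1\mid\F),\operatorname{law}(\zv^\top M\zv)\big)>\eps^2\big\}\Big)\le e^{-t_1}.
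\]

\begin{theorem}\label{thm:recipe}
Assume A-1, A-2, A-3 and $t_0\ge1$. Let $\T$ be a subset of the unit sphere of $\|\cdot\|_\circ$ with $\log\mathcal N(\T,2^{-i})\le it_0$ for all integers $i\ge1$. Then, with probability at least $\Pb(\Ev)-Ce^{-t_0}$,
\[
\big|\|\A(M)\|_1-\|M\|_\Lambda\big|\le CK\eps\,\|M\|_\Lambda\qquad\text{for all }M\in\T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:recipe}. The constant $K$ need not be sharp: A-2 only serves to discard rare large values and fine scales, while A-3 identifies the norm.

\subsection{Main theoretical result}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Let $\delta,\rho\in(0,1)$ and
\begin{equation}\label{eq:m}
m\ge C_1\,\delta^{-2}\Big(d+k\log\frac{ed^2}{k}+\log\frac1\rho\Big).
\end{equation}
Let $\av_1,\dots,\av_m$ be either
\begin{enumerate}
\item[(i)] independent with law $\Lambda_{\rm G}$ or $\Lambda_{\rm U}$, or
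\item[(ii)] the structured vectors of Definition~\ref{def:fast}, in which case we also assume $m\le d^2$.
\end{enumerate}
Then, with probability at least $1-\rho$, the operator $\A$ satisfies $\RIP_\delta$ on $\Sk_k$. In case (ii), on the same event, $\Phi$ is stored in $O(m\omega^{31})$ words and evaluated in $O(m\omega^{32})$ arithmetic operations, where $\omega=\lceil C_0\delta^{-1}\log(d/\rho)\rceil$.

On this event, let $\Sigma\in\Sk_k$, $\widehat\Sigma\in S_d$, $\sv=\A(\widehat\Sigma)$ and $\gamma\ge0$. Every $\Sigma^\star\in\Sk_k$ with $\|\A(\Sigma^\star)-\sv\|_1\le\|\A(\Sigma)-\sv\|_1+\gamma$ satisfies
\begin{equation}\label{eq:decoder}
\|\Sigma^\star-\Sigma\|_\Lambda\le\frac{2\|\A(\widehat\Sigma)-\A(\Sigma)\|_1+\gamma}{1-\delta}.
\end{equation}
\end{theorem}

The last statement covers any minimizer of the residual, up to accuracy $\gamma$, over a subset of $\Sk_k$ that contains $\Sigma$. With the subset $\Sk_{k,a,b}$ and $\gamma=0$, it is the error bound of \cite{VLGG}. The order $h$ in \eqref{eq:m} cannot be lowered, even on that smaller model and with arbitrary linear measurements.

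\begin{theorem}\label{thm:lower}
Let $0<a<b$. Suppose that a linear map $\A:S_d\to\R^m$ satisfies \eqref{eq:rip} on $\Sk_{k,a,b}$ with $\delta=1/2$, with any norm on $\R^m$ in place of $\|\cdot\|_1$. Then $m\ge c\,(d+k\log(ed^2/k))$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $k\le d/\log d$, the sketch size drops from $d\log d$ to $d$. It also improves by an unbounded factor when $k=d^{2-o(1)}$. For $d\le k\le d^{2-\alpha}$ with fixed $\alpha>0$, Theorem~\ref{thm:lower} shows that the logarithm in \cite{VLGG} is necessary. In that range the gains are the removal of the spectral assumption and the cost of the operator, which drops from $md$ to $m\operatorname{polylog}d$. In particular, for $k\le d^{2-\alpha}$ and fixed $\delta,\rho$, the sketch and the operator together occupy $o(d^2)$ words.

\subsection{Connection to prior works}

Restricted isometries into $\ell_1$ for rank-one projections were introduced by Cai and Zhang \cite{CZ} and by Chen, Chi and Goldsmith \cite{CCG}. The latter obtain the order $k\log(d^2/k)$ when $\Sigma$ itself is sparse. The passage from an RIP to \eqref{eq:decoder} is classical \cite{Bourrier}. For sparse inverses, we know of no published improvement of the theorem of \cite{VLGG}.

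The closest general covering results are those of Zhang and Kileel. For a semialgebraic set of dimension $p$ in $\R^\nu$, their entropy bound \cite{ZK1} involves no conditioning but contains a term $p\log\nu$. Their norming sets \cite{ZK2}, which rest on Hilbert functions, lead to a term $p\log p$. Such tools are enough to remove the dependence on $b/a$, but they leave a sketch size of order $(d+k)\log d$. We also use Hilbert functions, together with the rank argument for Hadamard powers of a Gram matrix found in Alon \cite{Alon}.

Fast transforms acting on vectors have been studied extensively \cite{AC,AL,KW,CN}, recently in \cite{Chiclana,SunXu}; the paper \cite{Chiclana} also places random signs and permutations between orthogonal matrices. Structured quadratic measurements have been analysed for phase retrieval, see for instance \cite{HuangLi}. In these settings the lifted matrices have low rank, whereas the secants of $\Sk_k$ can have full rank and eigenvalues of both signs. Tensor sketches \cite{Ahle} apply to all matrices. However, as discussed in \cite[Section~3.1]{ZK2}, their known failure probabilities are of order $\exp(-c\sqrt m)$ at best, so a union bound over $\Sk_k$ would require $m\gtrsim d^2$. The remedy in \cite{ZK2} is a median of sketches, which is not a linear map and keeps a logarithmic factor. To our knowledge, Theorem~\ref{thm:main} is the first RIP for sparse precision matrices with a fast rank-one operator.

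\subsection{Limitations of Theorem~\ref{thm:main}}

\begin{itemize}
\item The theorem concerns the encoder and the ideal decoder. It gives no efficient decoding algorithm.
\item The exponents of $\omega$ are large and have not been optimized, so the saving in time and memory is asymptotic. Our operator also differs from the one tested in \cite{VLGG}; see Remark~\ref{rem:triple}.
\item Optimality is proved in $(d,k)$ for fixed $\delta$ and $\rho$. Converting \eqref{eq:decoder} into a Frobenius error on $\Theta$ still involves the spectral norms of the two precision matrices.
\end{itemize}

\section{Towards fast sketching}\label{sec:fast}

A \emph{signed permutation} is a matrix with one entry $\pm1$ in each row and each column, and zeros elsewhere. Given an orthogonal matrix $V\in\R^{N\times N}$ and independent uniform signed permutations $W_0,W_1,\dots$, set
\begin{equation}\label{eq:walk}
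U_\ell=W_\ell VW_{\ell-1}V\cdots W_1VW_0,\qquad L=2\lceil96\log N\rceil .
\end{equation}

\begin{definition}[Structured vectors]\label{def:fast}
Let $\omega$ be as in Theorem~\ref{thm:main}, let $q=\omega^{12}$, and let $N$ be the least power of two with $N\ge m\omega^{30}$. Draw independently:
\begin{itemize}
\item $V=H\diag(\zeta)H$, where $H$ is the $N\times N$ Walsh--Hadamard matrix with entries $\pm N^{-1/2}$ and $\zeta$ is uniform in $\{\pm1\}^N$;
\item the signed permutations $W_0,\dots,W_L$;
\item a matrix $\Xi\in\R^{m\times N}$ with i.i.d.\ entries, equal to each of $\pm\sqrt{N/q}$ with probability $q/(2N)$, and to $0$ otherwise.
\end{itemize}
Let $\iota:\R^d\to\R^N$ be padding with zeros. The vectors $\av_j^\top$ are the rows of $d^{-1/2}\,\Xi\,U_L\,\iota$.
\end{definition}

The sparse last layer is that of Ailon and Chazelle \cite{AC}, and iterated randomized Hadamard transforms appear in Ailon and Liberty \cite{AL}. Applying $U_L$ takes $O(N\log^2N)$ operations, and storing it takes $O(N\log N)$ words. We will see that $\log N\le\omega$, and that $\Xi$ has at most $N$ nonzero entries on the event of Theorem~\ref{thm:main}. This gives the stated costs.

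The matrix $V$ is drawn once and used in every layer. The analysis conditions on the following property.

\begin{definition}
An orthogonal matrix $V$ is \emph{$(r,\lambda)$-incoherent}, with $1\le r\le N$ and $0<\lambda\le1$, if $\|P_IVP_J\|_{\op}\le\lambda$ whenever $|I|,|J|\le r$. We then write $s_0=\lfloor\lambda^2r/\log N\rfloor$.
\end{definition}

\begin{remark}[Triple-Rademacher blocks]\label{rem:triple}
In \cite[Section~3.1]{VLGG}, the $\av_j$ are the columns of $m/d$ independent $d\times d$ blocks $B=HD_1HD_2HD_3$, with random diagonal sign matrices $D_i$. The route suggested there is to extend to these blocks the inequality of the independent case, whose failure probability is $2e^{-cm}$ for every matrix. That extension is false for large $d$.

Indeed, let $d=4^j$ and index the coordinates by $\mathbb F_2^{2j}$. Take a subspace $F$ of dimension $j$ and $v\notin F^\perp$. Put $x=H\mathbf 1_{F^\perp}$ and $y=H\mathbf 1_{F^\perp+v}$, which are both supported on $F$. With probability $2^{-3\sqrt d}$, the signs of $D_1$ equal $1$ on $F^\perp\cup(F^\perp+v)$ and those of $D_2$ equal $1$ on $F$. Then $B^\top x$ and $B^\top y$ have disjoint supports. Hence $\A(xy^\top+yx^\top)=0$ with probability at least $2^{-3m/\sqrt d}$. This does not exclude an RIP for these blocks, but it explains why we use an incoherent $V$ in place of $H$.
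\end{remark}

\section{Covering numbers and concentration inequalities for Theorem~\ref{thm:main}}\label{sec:ingredients}

\subsection{Controlling covering numbers}

The inverse map is not Lipschitz on the positive definite cone, so we use its algebraic structure instead. For a subset $\mathfrak X$ of a real vector space, let $\mathcal H_{\mathfrak X}(t)$ be the dimension of the space of restrictions to $\mathfrak X$ of polynomials of degree at most $t$.

\begin{lemma}\label{lem:hilbert}
For every integer $t\ge0$, we have $\log\mathcal H_{\Sk_k}(t)\le8h\log\big(e(1+t/h)\big)$.
\end{lemma}

Well separated secants give many linearly independent polynomials, which yields the next bound. Both statements are proved in Appendix~\ref{app:cover}.

\begin{proposition}\label{prop:cover}
For every $\eps\in(0,1]$, we have $\log\mathcal N(S[\Sk_k],\eps)\le Ch\log(2/\eps)$.
\end{proposition}

\subsection{Quadratic forms of the structured transform}

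The central estimate holds for every symmetric $M$, with no logarithmic factor in the deviation.

\begin{proposition}\label{prop:quad}
There are absolute constants $c_0,K_1>0$ with the following property. Let $N\ge4$ be even, let $V$ be a fixed $(r,\lambda)$-incoherent matrix with $\lambda\le c_0/\log^2N$, and let
\[
\log^2N\le t\le\frac{s_0^2}{12800\,N}.
\]
For all $D,M\in S_N$ with $\|D\|_{\op}\le1$ and $\rank D\le t$,
\[
\Pb\Big(|\langle D,U_LMU_L^\top\rangle|>K_1\frac tN\|M\|_\circ\Big)\le e^{-t}.
\]
\end{proposition}

\begin{proof}[Intuition of the proof]
Suppose that $U_\ell$ achieves a deviation bound $\kappa$ on traceless matrices of unit norm. Two additional layers spread the rows of $M$ and move a fixed share of its energy across a bisection of $[N]$. The two diagonal blocks then contribute at most $\frac{31}{32}\kappa$. The off-diagonal block is linear in a signed permutation of one half. Its largest terms are controlled by the bound $\kappa$, and its other terms by a Bernstein inequality whose variance is controlled by $\kappa$ once more. This gives the recursion $\kappa\mapsto\frac{63}{64}\kappa+Ct/N$, and $O(\log N)$ steps suffice. The full proof is in Appendix~\ref{app:quad}.
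\end{proof}

\subsection{Application to rank-one projections}

\begin{proposition}\label{prop:assumptions}
There is an absolute constant $K$ with the following property. Fix $c_1\in(0,1/4]$ and put $\eps=c_1\delta$. If $C_0$, and then $C_1$, are large enough in terms of $c_1$, then in both cases of Theorem~\ref{thm:main} the assumptions A-1, A-2, A-3 hold for some $R$, $\F$ and $\Ev$ with $\Pb(\Ev)\ge1-\rho/2$. In case (ii), $\log N\le\omega$, and $\|\Xi\|_0\le N$ on $\Ev$.
\end{proposition}

This is proved in Appendix~\ref{app:assumptions}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from Proposition~\ref{prop:assumptions}. Choose $c_1$ so that the factor $CK\eps$ of Theorem~\ref{thm:recipe} is at most $\delta$, and then choose $C_0$. By \eqref{eq:m}, $t_0\ge c_1^2C_1(h+\log(1/\rho))$. For $C_1$ large, Proposition~\ref{prop:cover} gives $\log\mathcal N(S[\Sk_k],2^{-i})\le it_0$ for all $i\ge1$, and we also have $t_0\ge1$ and $Ce^{-t_0}\le\rho/2$. Theorem~\ref{thm:recipe}, whose proof takes place inside $\Ev$, gives the RIP. The costs were computed in Section~\ref{sec:fast}. Finally,
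\[
(1-\delta)\|\Sigma^\star-\Sigma\|_\Lambda\le\|\A(\Sigma^\star)-\sv\|_1+\|\sv-\A(\Sigma)\|_1\le2\|\sv-\A(\Sigma)\|_1+\gamma .\qedhere
\]
\end{proof}

\section{Conclusion \& perspectives}

The sketch size needed for an RIP on covariance matrices with a sparse inverse is of order $d+k\log(ed^2/k)$, whatever their conditioning. A rank-one operator with nearly linear storage and evaluation cost attains it. The model enters the proof only through Proposition~\ref{prop:cover}, so the same operator serves any model whose secants satisfy such a bound for some $h\ge d$.

It would be useful to reduce the power of $\omega$ to a practical value, and to decide whether the triple-Rademacher blocks satisfy the RIP despite Remark~\ref{rem:triple}. We have also not determined the best dependence on $\delta$.

\appendix
\section{Proofs}\label{app}

\subsection{Results used without proof}

Besides the inequalities of Bernstein, Chernoff and Azuma, we use the following. In (T1) and (T2), $\zeta$ is uniform in $\{\pm1\}^N$.

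\begin{itemize}
\item[(T1)] \cite[Theorem~6.10]{BLM} If $f:\R^N\to\R$ is convex and $\ell$-Lipschitz, then $\Pb(f(\zeta)>\E f(\zeta)+u\ell)\le e^{-u^2/8}$ for $u>0$.

\item[(T2)] (\cite{RV}; \cite[Lemma~12.36]{FR}) Let $\|B\|_{(s)}$ be the supremum of $|w^\top Bw|$ over unit vectors with $\|w\|_0\le s$, where $s\le N$. If $x_1,\dots,x_N\in\R^N$ satisfy $\|x_l\|_\infty\le\alpha$, then
\[
\E\Big\|\sum_l\zeta_lx_lx_l^\top\Big\|_{(s)}\le C\alpha\sqrt s\,\log^2(2N)\,\Big\|\sum_lx_lx_l^\top\Big\|_{(s)}^{1/2}.
\]

\item[(T3)] \cite{Chardin} On an irreducible complex affine variety $X$ of dimension $p$, the polynomials of degree at most $t$ span a space of dimension at most $\deg(X)\binom{t+p}{p}$. This is Chardin's bound for the projective closure of $X$.

\item[(T4)] \cite{MS} Consider $p+\nu$ polynomial equations on $\C^p\times\C^\nu$, the $i$th having degrees at most $(\alpha_i,\beta_i)$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $x^py^\nu$ in $\prod_i(\alpha_ix+\beta_iy)$.

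\item[(T5)] \cite[Lemma~10.12]{FR} For $1\le k<\nu$, there are at least $(\nu/4k)^{k/2}$ subsets of $[\nu]$ of size $k$ whose pairwise intersections have size less than $k/2$.
\end{itemize}

\subsection{Proofs of Section~\ref{sec:guarantees}}

\subsubsection{Proof of Lemma~\ref{lem:norm}}
If the $\mu_i$ are the eigenvalues of $M$, then $X=\gv^\top M\gv$ has the law of $\tr M+\sum_i\mu_i(g_i^2-1)$. Thus $1\le\E X^2\le2$. Since $\E e^{u(g_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$, we get $\E e^{|X|/4}\le2e^{1/4+1/8}\le4$, and so $\E e^{|X|/8}\le2$. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge c$.

The vector $\av=\gv/\|\gv\|_2$ has law $\Lambda_{\rm U}$, and $d\,|\av^\top M\av|=\E[\,|X|\mid\av\,]$. So the two norms agree, and Jensen's inequality transfers the exponential moment. \qed

\subsubsection{Proof of Theorem~\ref{thm:recipe}}\label{app:recipe}
Write $y_j(M)=\zv_j^\top M\zv_j$ and $y(M)=\zv^\top M\zv$. By Lemma~\ref{lem:norm}, it suffices to show that $|\frac1m\sum_j|y_j(M)|-\E|y(M)||\le CK\eps$ on $\T$. All failure probabilities below refer to subsets of $\Ev$.

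For $i\ge1$, let $\T_i\subseteq\T$ be a $2^{-i}$-net of size at most $e^{it_0}$. For $M\in\T$, let $M_i$ be a nearest point of $\T_i$, and put $M_0=0$. Call $(M_i,M_{i-1})$ a \emph{link} of level $i$. There are at most $e^{2it_0}$ such links, and $\|M_i-M_{i-1}\|_\circ\le\min(1,3\cdot2^{-i})$. Put $i_1=\lceil\log_2(1/\eps)\rceil\ge2$ and $i_2=\lceil\log_2(R/\eps)\rceil$. As $\eps^2(1+\log_2(1/\eps))\le3/16$, we have
\[
m+3i_2t_0\le t_1,\qquad 7i_1t_0\le2m\le t_1 .
\]

\emph{Step 1: fine scales.} For $i_1<i\le i_2$, apply A-2 with $t=m+3it_0$ to the differences of all links of level $i$ and to all $\sigma\in\{\pm1\}^m$. Except with probability $e^{-it_0}$,
\[
\frac1m\sum_j|y_j(M_i-M_{i-1})|\le3K(1+3i\eps^2)2^{-i}\qquad\text{for all }M\in\T.
\]
By A-1, $\frac1m\sum_j|y_j(M-M_{i_2})|\le R2^{-i_2}\le\eps$. Summing gives $\frac1m\sum_j|y_j(M-M_{i_1})|\le CK\eps$. Also $\E|y(M-M_{i_1})|\le\sqrt2\,\eps$. It remains to treat $M_{i_1}$.

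\emph{Step 2: large values.} Let $u=\lceil t_0\rceil\le\min(2t_0,m)$. The number of $\sigma\in\{-1,0,1\}^m$ with $\|\sigma\|_0=u$ is at most $(2em/u)^u\le(2e/\eps^2)^{2t_0}\le e^{5i_1t_0}$. Apply A-2 with $t=7i_1t_0$ to these $\sigma$ and to all points of $\T_{i_1}$. Put $T=8Ki_1$. Except with probability $e^{-t_0}$, the $u$ largest of the numbers $|y_j(M_{i_1})|$ sum to at most $Tt_0\le Tu$. So fewer than $u$ of these numbers exceed $T$.

Let $\phi(x)=\min(|x|,T)$. Replacing $|\cdot|$ by $\phi$ changes the empirical mean by at most $Tt_0/m=T\eps^2\le CK\eps$. By Lemma~\ref{lem:norm}, it changes $\E|y(M_{i_1})|$ by at most $16e^{-T/8}\le16\eps$.

\emph{Step 3: truncated values.} Let $\mathcal G\in\F$ be the event that the distance in A-3 is at most $\eps^2$ for all points of $\T_{i_1}$ and all differences of links of level at most $i_1$. There are at most $3e^{2i_1t_0}$ such matrices, so $\Pb(\Ev\setminus\mathcal G)\le3e^{-t_0}$. Condition on $\F$ and assume $\mathcal G$. Testing against $\phi/T$ gives
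\begin{equation}\label{eq:bias}
\big|\E[\phi(y_1(M_{i_1}))\mid\F]-\E\phi(y(M_{i_1}))\big|\le T\eps^2 .
\end{equation}
For a link of level $i\le i_1$, the variables $\Delta_j=\phi(y_j(M_i))-\phi(y_j(M_{i-1}))$ are conditionally i.i.d., and $|\Delta_j|\le\phi(y_j(M_i-M_{i-1}))\le T$. Testing against $\phi^2/(2T^2)$ gives $\E[\Delta_1^2\mid\F]\le C4^{-i}+2T^2\eps^2$. By Bernstein's inequality, except with conditional probability $2e^{-3it_0}$,
\[
\Big|\frac1m\sum_j\Delta_j-\E[\Delta_1\mid\F]\Big|\le C(2^{-i}+T\eps)\sqrt i\,\eps+CTi\eps^2 .
\]
Take a union bound over the links and sum over $i\le i_1$. The sums telescope, and the total error is at most $C\eps+CTi_1^2\eps^2\le CK\eps$. Together with \eqref{eq:bias} and the first two steps, this proves the claim. The failure probabilities add up to at most $Ce^{-t_0}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\theta=(a+b)/2$, and let $E\in S_d$ have at most $k$ nonzero entries above the diagonal. For small $u$, the matrix $(\theta I+uE)^{-1}$ lies in $\Sk_{k,a,b}$, and its derivative at $u=0$ is $-E/\theta^2$. Passing to the limit in \eqref{eq:rip} gives
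\[
\tfrac12\|E\|_\Lambda\le\|\A(E)\|\le\tfrac32\|E\|_\Lambda .
\]
Hence $\A$ is injective on a subspace of dimension $d+k$, and $m\ge d+k$. Comparing $(\theta I+uE)^{-1}$ with $(\theta I+uE')^{-1}$ gives the same inequalities for the difference $E-E'$ of two such matrices.

Let $\nu=\binom d2\ge d^2/4$. If $k\in\{0,\nu\}$ we are done. Otherwise (T5) provides at least $(\nu/4k)^{k/2}$ adjacency matrices $E_i$ with $\|E_i\|_\circ=\sqrt{2k}$ and $\|E_i-E_j\|_\circ\ge\sqrt{2k}$ for $i\ne j$. By Lemma~\ref{lem:norm}, the points $\A(E_i)$ are $c\sqrt k/d$-separated and lie in a ball of radius $C\sqrt k/d$. Comparing volumes in $\R^m$ shows that there are at most $C^m$ of them. Thus $k\log(\nu/4k)\le Cm$, and $h\le d+k\log(16e)+k\log(\nu/4k)\le Cm$. \qed

\subsection{Proofs of the covering bounds}\label{app:cover}

\subsubsection{Proof of Lemma~\ref{lem:hilbert}}
The function $\mathcal H$ is subadditive under unions and submultiplicative under Cartesian products. The set $\Sk_k$ is the union, over at most $(ed^2/k)^k\le e^h$ graphs $G$ with $k$ edges, of the sets $\Sk_G$ of covariances whose inverse is supported on $G$ and the diagonal. The case $k=0$ follows from $\mathcal H_{\Sk_0}(t)\le\binom{t+d}{d}$, so let $k\ge1$.

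Fix $G$, and let $v\le\min(d,2k)$ be the number of its non-isolated vertices. A matrix in $\Sk_G$ is the direct sum of a diagonal matrix and a $v\times v$ block. The inverse of the block lies in a fixed linear space $\mathcal L$ of complex symmetric matrices, which contains $I$ and has dimension $p=v+k\le3k$. Put $\nu=\binom{v+1}2\le d^2$.

Let $\mathcal L_0$ be the set of invertible $\Theta\in\mathcal L$ for which the map $Z\mapsto\Theta Z+Z\Theta$ is invertible on complex symmetric matrices. It is Zariski open in $\mathcal L$ and contains $I$. The Zariski closure $X\subseteq\C^\nu$ of $X_0=\{\Theta^{-1}:\Theta\in\mathcal L_0\}$ is irreducible of dimension $p$, and $X_0$ contains a dense open subset of $X$. We bound $\deg X$ through the graph of inversion, as is customary for these varieties (see for instance \cite{CidRuiz}).

A generic affine subspace $F$ of codimension $p$ meets $X$ in exactly $\deg X$ points, all in $X_0$. Each such point $\Sigma$ gives a solution $(\Sigma^{-1},\Sigma)\in\mathcal L\times\C^\nu$ of the system
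\[
\Theta Z+Z\Theta=2I,\qquad Z\in F .
\]
This solution is isolated. Indeed, a nearby solution has $\Theta\in\mathcal L_0$, which forces $Z=\Theta^{-1}$ to lie in the finite set $X\cap F$. The system has $\nu$ equations of bidegree at most $(1,1)$ and $p$ of bidegree $(0,1)$. By (T4),
\[
\deg X\le\binom\nu p\le(e\nu/p)^p\le(ed^2/k)^{3k}\le e^{3h}.
\]
Real functions that are independent over $\R$ are independent over $\C$, so (T3) gives
\[
\mathcal H_{\Sk_k}(t)\le e^{h}\cdot\binom{t+d}d\cdot e^{3h}\binom{t+p}p .
\]
Finally, $\log\binom{t+j}j\le j\log(e(1+t/j))$, the right side increases with $j$, and $d\le h$, $p\le3h$. \qed

\subsubsection{Proof of Proposition~\ref{prop:cover}}
Choose a maximal family $M_1,\dots,M_Q\in S[\Sk_k]$ with $\|M_i\pm M_j\|_\circ>\eps$ for $i\ne j$ and both signs. The secant set is symmetric, so $\mathcal N(S[\Sk_k],\eps)\le2Q$. We may assume $Q\ge2$. For the inner product of $\|\cdot\|_\circ$, we have $|\langle M_i,M_j\rangle_\circ|\le1-\eps^2/2$ when $i\ne j$.

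Let $t=\lceil\eps^{-2}\log Q\rceil$ and $G_{ij}=\langle M_i,M_j\rangle_\circ^t$. Then $G_{ii}=1$, and $G_{ij}^2\le1/Q$ for $i\neq j$. Cauchy--Schwarz on the eigenvalues gives
\[
\rank G\ge(\tr G)^2/\|G\|_\Fro^2\ge Q/2 .
\]
Write $M_j=(\Sigma_j-\Sigma_j')/n_j$ with $\Sigma_j,\Sigma_j'\in\Sk_k$ and $n_j>0$. The $i$th row of $G\diag(n_j^t)$ lists the values of the polynomial $(\Sigma,\Sigma')\mapsto\langle M_i,\Sigma-\Sigma'\rangle_\circ^t$ at the points $(\Sigma_j,\Sigma_j')$. Hence $\rank G\le\mathcal H_{\Sk_k}(t)^2$. By Lemma~\ref{lem:hilbert}, the number $x=h^{-1}\log Q$ satisfies $x\le1+16\log(e(2+x/\eps^2))$. This implies $x\le C\log(2/\eps)$. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

Throughout, $V$ is a fixed $(r,\lambda)$-incoherent matrix and $N\ge4$ is even.

\subsubsection{Spreading the rows}
The splitting into large and small coordinates below follows Krahmer and Ward \cite{KW}.

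\begin{lemma}\label{lem:flat}
Let $X$ have $N$ rows and $\|X\|_\Fro\le1$, and let $W$ be a uniform signed permutation. With probability at least $1-e^{-\lambda^2r}$, we have $\|P_JVWX\|_\Fro\le6\lambda$ for all $|J|\le s_0$.
\end{lemma}

\begin{proof}
After conditioning on the permutation, we may assume $W=\diag(\zeta)$. Write $X=X'+X''$, where $X'$ keeps the $r$ rows of largest norm. Since $s_0\le r$, incoherence gives $\|P_JVWX'\|_\Fro\le\lambda$.

The rows $x_i''$ of $X''$ have norm at most $r^{-1/2}$. So $f_J(\zeta)=\|P_JV\diag(\zeta)X''\|_\Fro$ is convex and $r^{-1/2}$-Lipschitz. Moreover $\E f_J^2=\sum_i\|x_i''\|_2^2\|P_JVe_i\|_2^2\le\lambda^2$. By (T1), $\Pb(f_J>5\lambda)\le e^{-2\lambda^2r}$. There are at most $N^{s_0}\le e^{\lambda^2r}$ sets of size $s_0$.
\end{proof}

\subsubsection{Moving energy across a bisection}
For a partition $[N]=I_1\cup I_2$ into equal halves, write $P_1=P_{I_1}$, $P_2=P_{I_2}$, and
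\[
Y_{\rm in}=P_1YP_1+P_2YP_2,\qquad Y_{\rm cr}=Y-Y_{\rm in}.
\]

\begin{lemma}\label{lem:cut}
Assume $\lambda\le1/96$ and $s_0^2\ge128N$. There is a partition into equal halves, depending only on $V$, with the following property. Let $M\in S_N$ be traceless with $\|M\|_\Fro=1$, and let $Y=(VW_1VW_0)M(VW_1VW_0)^\top$. With probability at least $1-3e^{-s_0^2/(32N)}$,
\begin{equation}\label{eq:goodY}
\|Y_{\rm in}\|_\Fro\le\tfrac{31}{32}\qquad\text{and}\qquad\|P_JY\|_\Fro\le6\lambda\ \text{ for all }|J|\le s_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of the partition.} Put $Z=V^\top(P_1-P_2)V$, a symmetric orthogonal matrix of trace zero. For a uniformly random partition, distinct diagonal entries of $P_1-P_2$ are negatively correlated. Hence $\E Z_{ii}^2\le\sum_lV_{li}^4\le\lambda^2$. Fix a partition with $\sum_iZ_{ii}^2\le\lambda^2N$.

\emph{Rows.} Let $M'=(VW_0)M(VW_0)^\top$. By Lemma~\ref{lem:flat}, each of $M'$ and $Y$ has the second property in \eqref{eq:goodY}, except with probability $e^{-\lambda^2r}\le e^{-s_0^2/(32N)}$. Fix $W_0$ such that $M'$ has this property.

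\emph{Second moment.} Let $X=W_1M'W_1^\top$ and $\alpha=\sum_i(M'_{ii})^2\le1$. Since $\tr M'=0$, for $i\ne j$ we have
\[
\E X_{ij}^2=\frac{1-\alpha}{N(N-1)},\qquad\E X_{ii}^2=\frac\alpha N,\qquad\E X_{ii}X_{jj}=-\frac{\alpha}{N(N-1)}\le0 .
\]
Apart from the symmetry $X_{ij}=X_{ji}$, all other products of two entries have mean zero, because of the signs. Now $1-2\|Y_{\rm cr}\|_\Fro^2=\tr(XZXZ)$, and
\[
\E\tr(XZXZ)\le\frac{1-\alpha}{N(N-1)}\sum_{i\ne j}(Z_{ii}Z_{jj}+Z_{ij}^2)+\frac\alpha N\sum_iZ_{ii}^2\le\frac1{N-1}+\lambda^2\le\frac18 .
\]
Here we used $\sum_{i\ne j}Z_{ii}Z_{jj}\le(\tr Z)^2=0$, $\|Z\|_\Fro^2=N$ and $N\ge128$. Thus $\E\|Y_{\rm cr}\|_\Fro^2\ge7/16$. Since $\|Y_{\rm cr}\|_\Fro\le1$, the set $\mathcal W$ of those $W_1$ with $\|Y_{\rm cr}\|_\Fro\ge1/2$ has probability at least $1/4$.

\emph{Concentration.} We use Maurey's martingale argument \cite{Maurey}. Let $f(W_1)$ be the least number of columns in which $W_1$ differs from an element of $\mathcal W$. Reveal the columns of $W_1$ one at a time. The completions of two possible values of the next column can be coupled so as to differ in at most two columns. So the Doob martingale of $f$ has increments at most $2$, and each tail of $f-\E f$ is at most $e^{-u^2/(8N)}$. As $\Pb(f=0)\ge1/4$, we get $\E f\le4\sqrt N\le s_0/2$. Therefore $\Pb(f>s_0)\le e^{-s_0^2/(32N)}$.

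If $f(W_1)\le s_0$, then some $W\in\mathcal W$ has the same columns as $W_1$ outside a set $J$ with $|J|\le s_0$. Then
\[
\|W_1M'W_1^\top-WM'W^\top\|_\Fro\le2\|(W_1-W)P_JM'\|_\Fro\le24\lambda\le\tfrac14 .
\]
Hence $\|Y_{\rm cr}\|_\Fro\ge1/4$ and $\|Y_{\rm in}\|_\Fro\le\sqrt{15/16}\le31/32$.
\end{proof}

\subsubsection{The recursion}
Let $\mathcal D$ be the set of $D\in S_N$ with $\|D\|_{\op}\le1$ and $\rank D\le t$. It is closed under squaring. Put
\[
\tau=400t,\qquad s=\lceil t/\log^2N\rceil,\qquad c_0=1/(128\cdot14400).
\]
The hypotheses on $t$ give $N\ge12800$, $s\le2t/\log^2N\le\min(s_0,N/2)$, $1\le\tau/s\le400\log^2N$ and $\tau\le s_0^2/(32N)$. In particular Lemma~\ref{lem:cut} applies.

For $\kappa>0$, say that $(\kappa,\beta)$ is \emph{valid at length $\ell$} if
\[
\Pb\big(|\langle D,U_\ell MU_\ell^\top\rangle|>\kappa\|M\|_\Fro\big)\le\beta\quad\text{for all }D\in\mathcal D\text{ and all traceless }M\in S_N .
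\]
By conditioning, this bound then holds for any random traceless $M$ that is independent of $U_\ell$.

\begin{lemma}\label{lem:step}
If $(\kappa,\beta)$ is valid at length $\ell$, then $\big(\frac{63}{64}\kappa+Ct/N,\ N^{2s}\beta+5e^{-\tau}\big)$ is valid at length $\ell+2$.
\end{lemma}

\begin{proof}
Let $D\in\mathcal D$, and let $M$ be traceless with $\|M\|_\Fro=1$. Use the partition of Lemma~\ref{lem:cut}. Let $B$ be a uniform signed permutation of $I_1$ that fixes the coordinates in $I_2$, and write $Be_i=\zeta_ie_{\pi(i)}$ for $i\in I_1$. Since $W_2B$ is again uniform, $U_{\ell+2}$ has the law of $UB\,VW_1VW_0$, where $U$ has the law of $U_\ell$ and $U,B,W_1,W_0$ are independent.

Except with probability $3e^{-\tau}$, the matrix $Y$ of Lemma~\ref{lem:cut} satisfies \eqref{eq:goodY}. Fix such a $Y$, and put
\[
G=U^\top DU,\qquad X=P_2YP_1,\qquad\Gamma=GX,\qquad\gamma_i=\Gamma_{\pi(i),i}\quad(i\in I_1).
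\]
We must bound
\begin{equation}\label{eq:split}
\langle G,BYB^\top\rangle=\langle G,BY_{\rm in}B^\top\rangle+2\sum_{i\in I_1}\zeta_i\gamma_i .
\end{equation}

\emph{(a) Diagonal blocks.} The matrix $BY_{\rm in}B^\top$ is traceless and independent of $U$. Except with probability $\beta$, the first term of \eqref{eq:split} is at most $\frac{31}{32}\kappa$ in absolute value.

\emph{(b) Large terms.} Let $J\subseteq I_1$ have size $s$, and let $\sigma\in\{\pm1\}^J$. Then
\[
\sum_{i\in J}\sigma_i\gamma_i=\langle G,E\rangle,\qquad E=\sum_{i\in J}\sigma_ie_{\pi(i)}(P_2Ye_i)^\top .
\]
The matrix $E$ is independent of $U$, is supported on $I_1\times I_2$, and has $\|E\|_\Fro\le\|P_JY\|_\Fro\le6\lambda$. Its symmetric part is traceless, so validity applies to it. There are at most $N^s$ pairs $(J,\sigma)$. Except with probability $N^s\beta$, the $s$ largest of the $|\gamma_i|$ therefore sum to at most $6\lambda\kappa$. Put $\theta=6\lambda\kappa/s$. Then fewer than $s$ of the $|\gamma_i|$ exceed $\theta$, and
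\[
\sum_{i:\,|\gamma_i|>\theta}|\gamma_i|\le6\lambda\kappa .
\]

\emph{(c) Variance.} We have $\|\Gamma\|_\Fro^2=\langle D^2,UXX^\top U^\top\rangle$. The matrix $XX^\top$ has trace at most $1$, and its traceless part has Frobenius norm at most $1$. Since $D^2\in\mathcal D$ and $\tr D^2\le t$, we get $\|\Gamma\|_\Fro^2\le\kappa+t/N$ except with probability $\beta$.

\emph{(d) Small terms.} Fix $U$ such that the bound in (c) holds. Then $\Gamma$ is fixed and $B$ is still uniform. Let $\Gamma'$ be $\Gamma$ with the entries of absolute value above $\theta$ set to zero, and put $\gamma_i'=\Gamma'_{\pi(i),i}$. The probability that $\pi$ takes $j$ prescribed values at $j$ given points is at most
\[
\big[\tfrac N2(\tfrac N2-1)\cdots(\tfrac N2-j+1)\big]^{-1}\le(2e/N)^j .
\]
Let $|u|\le1/\theta$. Using $\cosh x\le1+x^2$ on $[-1,1]$ and expanding the product, we obtain
\[
\E_Be^{u\sum_i\zeta_i\gamma_i'}\le\E_\pi\prod_{i\in I_1}\big(1+u^2(\gamma_i')^2\big)\le\prod_{i\in I_1}\Big(1+\frac{2e}Nu^2\sum_j\Gamma_{ji}^2\Big)\le e^{vu^2},\qquad v=\frac{2e}N\Big(\kappa+\frac tN\Big).
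\]
Markov's inequality with $u=\pm\min(\sqrt{\tau/v},1/\theta)$ shows that $|\sum_i\zeta_i\gamma_i'|\le2\sqrt{v\tau}+2\theta\tau$, except with probability $2e^{-\tau}$.

\emph{Conclusion.} The failure probabilities add up to at most $(N^s+2)\beta+5e^{-\tau}\le N^{2s}\beta+5e^{-\tau}$. Outside these events, \eqref{eq:split} has absolute value at most
\[
\tfrac{31}{32}\kappa+12\lambda\kappa+24\lambda\kappa\,\tau/s+4\sqrt{v\tau}.
\]
The two middle terms sum to at most $36\lambda\kappa\tau/s\le14400c_0\kappa=\kappa/128$. By the arithmetic--geometric mean inequality, $4\sqrt{v\tau}\le\frac1{128}(\kappa+t/N)+1024e\,\tau/N$. The total is at most $\frac{63}{64}\kappa+Ct/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
By Cauchy--Schwarz, $(\sqrt N,0)$ is valid at length $0$. Apply Lemma~\ref{lem:step} $L/2$ times, noting that $96\log N\le L/2\le97\log N$. At length $L$ we obtain a valid pair with
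\[
\kappa\le(63/64)^{L/2}\sqrt N+64Ct/N\le(1+64Ct)/N,\qquad\beta\le5N^{sL}e^{-\tau}\le5e^{388t-400t}\le e^{-t}.
\]
For a general $M$, write $M=M_0+\frac{\tr M}NI$, where $M_0$ is traceless and $\|M_0\|_\Fro\le\|M\|_\Fro$. The second summand contributes $|\tr D|\,|\tr M|/N\le t\,|\tr M|/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:assumptions}}\label{app:assumptions}

We take $K=\max(16,4K_1)$.

\subsubsection{Independent vectors}
Let $\F$ be trivial and let $\zv$ have the law of $\zv_1$, so that A-3 is immediate. Let $R=2d/\rho$, and let $\Ev$ be the event in A-1. Markov's inequality gives $\Pb(\Ev)\ge1-\rho/2$. If $\|M\|_\circ=1$ and $\|\sigma\|_0\le t$, then Lemma~\ref{lem:norm} gives $\E\exp(\frac18\sum_j\sigma_j\zv_j^\top M\zv_j)\le2^t$. So the sum exceeds $16t$ with probability at most $2^te^{-2t}\le e^{-t}$, which is A-2.

\subsubsection{Structured vectors: parameters, A-1 and A-2}
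Let $\zv=\gv$, $R=4N$ and $\F=\sigma(V,W_0,\dots,W_L)$. If $\xi_j^\top$ is the $j$th row of $\Xi$, then
\[
\zv_j^\top M\zv_j=\xi_j^\top Y\xi_j,\qquad Y=U_L\,\iota M\iota^\top U_L^\top .
\]
The $\zv_j$ are i.i.d.\ given $\F$. The matrix $Y$ has the same trace, Frobenius norm and nonzero eigenvalues as $M$.

\emph{Parameters.} As $m\le d^2$, we have $\log N\le3\log d+30\log\omega$. By taking $C_0$ large, we can thus make each of $\log N$, $\log(4/\rho)$ and $1/\delta$ smaller than any prescribed constant multiple of $\omega$. Put $\lambda=\omega^{-2}$ and $r=\lfloor N\omega^{-8}\rfloor$. Then
\[
\lambda\le\frac{c_0}{\log^2N},\qquad s_0\ge N\omega^{-13},\qquad\frac{s_0^2}{12800N}\ge N\omega^{-27}\ge m\omega^3,\qquad t_1\le m\omega .
\]
Moreover, \eqref{eq:m} with $C_1\ge1$ and $m\le d^2$ give $1/\delta\le d$ and $\log(1/\rho)\le d^2$. So $\omega\le3C_0d^3$, and $\log^2N\le C'd$ with $C'$ depending only on $C_0$. Since $t_0\ge c_1^2C_1d$, we have $t_0\ge\log^2N$ once $C_1$ is large. Hence, if $V$ is $(r,\lambda)$-incoherent, Proposition~\ref{prop:quad} applies to every $t\in[t_0,m\omega^3]$.

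\emph{The matrix $V$.} We have $V=\sum_l\zeta_lx_lx_l^\top$, where the $x_l$ are the columns of $H$. Since $V$ is symmetric, $\|P_IVP_J\|_{\op}\le\|V\|_{(2r)}$ for $|I|,|J|\le r$. A $2r$-sparse unit vector $w$ satisfies $\sum_l(x_l^\top w)^4\le\|Hw\|_\infty^2\le2r/N$. So $\zeta\mapsto\|V\|_{(2r)}$ is convex and $\sqrt{2r/N}$-Lipschitz. By (T2) and (T1), with probability at least $1-\rho/4$,
\[
\|V\|_{(2r)}\le C\sqrt{r/N}\big(\log^2N+\sqrt{\log(4/\rho)}\big)\le\lambda .
\]

\emph{The matrix $\Xi$.} Let $J_j$ be the support of $\xi_j$. Chernoff's bound gives $|J_j|\le2q$ except with probability $e^{-q/3}$. Given such a $J_j$, the sum $\sum_{l\ne j}|J_j\cap J_l|$ is binomial with mean at most $2mq^2/N\le q$. So it too is at most $2q$ except with probability $e^{-q/3}$. Both bounds hold for all $j$ with probability at least $1-2me^{-q/3}\ge1-\rho/4$. In that case $\|\Xi\|_0\le2mq\le N$ and
\[
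\|\Xi\|_{\op}^2\le\max_j\sum_l|\xi_j^\top\xi_l|\le\frac Nq\cdot4q=4N .
\]

Let $\Ev$ be the intersection of these events for $V$ and $\Xi$. Then $\Pb(\Ev)\ge1-\rho/2$, and A-1 holds. For A-2, condition on $(V,\Xi)$ in $\Ev$ and set $D=\Xi^\top\diag(\sigma)\Xi/(4N)$. We have $\|D\|_{\op}\le1$, $\rank D\le t$ and $\sum_j\sigma_j\zv_j^\top M\zv_j=4N\langle D,Y\rangle$. Proposition~\ref{prop:quad} gives A-2.

\subsubsection{Structured vectors: A-3}
Fix an $(r,\lambda)$-incoherent $V$ and a matrix $M$ with $\|M\|_\circ\le1$. Put $s=m\omega$, so that $t_1\le s\le s_0/2$.

\emph{Large entries lie in few rows and columns.} Call \emph{matching} a family of pairwise disjoint sets $\{i,j\}\subseteq[N]$, where $i=j$ is allowed. A matching of size $s$ with signs $\sigma_{ij}$ defines the matrix $D=\sum\sigma_{ij}(e_ie_j^\top+e_je_i^\top)/2$, which has $\|D\|_{\op}\le1$ and $\rank D\le2s$. There are at most $(2N^2)^s\le N^{3s}$ such matrices. Apply Proposition~\ref{prop:quad} with $t=4s\log N$. Except with probability $N^{-s}$, every matching of size $s$ satisfies
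\begin{equation}\label{eq:matching}
\sum_{\{i,j\}}|Y_{ij}|\le\frac{4K_1s\log N}N\le\frac{s\omega}N .
\end{equation}
By Lemma~\ref{lem:flat}, applied to the factor $VW_{L-1}$, we also have $\|P_JY\|_\Fro\le6\lambda$ for all $|J|\le2s$, except with probability $e^{-\lambda^2r}\le e^{-2s}$. The two failure probabilities sum to at most $e^{-s}\le e^{-t_1}$. From now on we fix a matrix $Y$ with both properties.

Take a maximal matching among the sets $\{i,j\}$ with $|Y_{ij}|>\omega/N$. By \eqref{eq:matching} it has size less than $s$. Its union $I$ satisfies
\[
|I|\le2s,\qquad|Y_{ij}|\le\frac\omega N\ \ (i,j\notin I),\qquad\sum_{i\in I}|Y_{ii}|\le\frac{2s\omega}N .
\]
The last bound follows from \eqref{eq:matching} by covering $I$ with two matchings made of singletons. Let $Y'$ be $Y$ with its diagonal, and its rows and columns in $I$, set to zero. With $\xi=\xi_1$ and $\gv$ standard Gaussian in $\R^N$, we compare in turn
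\[
\xi^\top Y\xi,\qquad\tr Y+\xi^\top Y'\xi,\qquad\tr Y+\gv^\top Y'\gv,\qquad\gv^\top Y\gv .
\]
The last variable has the law of $\zv^\top M\zv$. The first four moments of each coordinate $\xi(i)$ are $0,1,0,N/q$.

\emph{First comparison.} The vector $\xi$ vanishes on $I$ except with probability $2sq/N\le2\omega^{-17}$. When it does, the first two variables differ by
\[
\sum_{i\notin I}Y_{ii}(\xi(i)^2-1)-\sum_{i\in I}Y_{ii}.
\]
This expression has $L_2$ norm at most $\omega/\sqrt q+2s\omega/N\le C\omega^{-5}$. So the two laws are within $C\omega^{-5}$ in $\dBL$.

\emph{Second comparison.} We use Lindeberg's replacement method, as in \cite{MOO}. Let $\phi$ be bounded and $1$-Lipschitz, and let $\psi$ be its convolution with a centered Gaussian density of standard deviation $\omega^{-2}$. Then $\|\phi-\psi\|_\infty\le\omega^{-2}$ and $\|\psi^{(4)}\|_\infty\le C\omega^6$.

Replace the coordinates of $\xi$ by those of $\gv$ one at a time. Since $Y'$ has zero diagonal, the quadratic form is affine in the $i$th coordinate. Its slope is $2\sum_jY'_{ij}w_j$, where each $w_j$ is $\xi(j)$ or $g_j$, and
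\[
\E\Big(\sum_jY'_{ij}w_j\Big)^4\le3\Big(\frac{\omega^2}N\Big)^2+N\Big(\frac\omega N\Big)^4\frac Nq\le\frac{4\omega^4}{N^2}.
\]
The first three moments of $\xi(i)$ and $g_i$ agree. By Taylor's formula, each replacement changes the expectation of $\psi$ by at most $C\omega^6\cdot(N/q)\cdot\omega^4/N^2$. Summing over the $N$ coordinates gives $C\omega^{10}/q=C\omega^{-2}$. So the second and third laws are within $C\omega^{-2}$ in $\dBL$.

\emph{Third comparison.} The last two variables differ by a centered variable of variance
\[
2\|Y-Y'\|_\Fro^2\le2\big(2\|P_IY\|_\Fro^2+\omega^2/N\big)\le C\omega^{-4}.
\]

Altogether, the distance in A-3 is at most $C\omega^{-2}$. This is at most $\eps^2=c_1^2\delta^2$ when $C_0$ is large, which proves A-3 and Proposition~\ref{prop:assumptions}. \qed

\end{document}
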